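# A/B/n Testing with Control in the Presence of Hidden Seasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the arms that beat a control when the composition of the traffic changes over time and need not be observed. The risk reported by a policy must be valid for *every* sequence of subpopulations. Its speed is measured when the subpopulations are seasons following a finite Markov chain, possibly periodic, whose size, transitions and response distributions are unknown. We determine the exact first-order sample complexity $T^\star\ln(1/\delta)$ of this problem. No valid policy stops earlier with non-vanishing probability, even if it is tuned to the instance. A single policy, which knows neither the instance nor $\delta$, attains the bound. For Bernoulli responses and independent seasons, $T^\star$ equals the characteristic time of Russac et al. (2021) in each of their passive modes. Temporal dependence never increases it. When seasons are hidden, correlation strictly decreases it, and cyclic or slow seasons bring it down to that of a learner who sees the season before acting. Policies that certify their risk one round at a time can be slower by an unbounded factor. The characterization also covers best arm and top-$m$ identification.

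## 1 Introduction

An A/B/n test compares several versions of a product, the arms, with a default version, the control. The visitors who take part are not alike: morning traffic differs from evening traffic, and a version that wins on one may lose on the other.

Russac et al. [1] model this by subpopulations, and call ABC-S the problem of finding the arms that are better than the control on average over them. When the subpopulations arrive passively, there are three modes of interaction. The learner sees the subpopulation before acting (*proportional*), after acting (*agnostic*), or never (*oblivious*). The corresponding characteristic times satisfy
$$T_{\rm prop}\le T_{\rm agn}\le T_{\rm obl}.$$

Two issues separate that theory from the seasonal data that motivate it. First, the theory draws the seasons independently, whereas real seasons persist and recur. Its authors leave this case open, and expect dependence to increase the sample complexity. Second, no list of seasons is complete. In their own experiment, the data had to be shuffled to remove a weekly trend. One would like the risk assessment to hold without any model of the traffic, and the test to exploit whatever regularity the traffic does have.

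We show that both demands can be met, and at what exact cost. On every regular Markov seasonal instance (Section 2.1), the best sample complexity among policies valid under arbitrary drift is $(T^\star+o(1))\ln(1/\delta)$, and one policy attains it on all such instances (Theorems 1 and 3). For Bernoulli responses, Theorem 2 places the oblivious value of $T^\star$ in the interval $[T_{\rm prop},T_{\rm obl}]$. It is at the upper end for independent seasons and at the lower end for cyclic ones. Thus, to first order, independent seasons are the hardest case.

**Related work.** Exact constants for independent observations are given in [2], and with observed contexts in [1, 3]. For general i.i.d. models, Ram and Ramdas [4] and Degenne and Serré [5] show that the right constant is a limit of growth rates over blocks. The algorithm of [5] attains it in dominated models by learning a block design. Our constant is also a limit over blocks. In [5] a design only fixes the number of draws of each arm. Here the order of the draws, their randomization and their dependence on recent responses all enter the formula.

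For dependent data, [6] treats restless Markov arms with observed states, in a one-parameter family and with a bound on the delay between two draws of an arm. A single Markov stream is treated in [7]. These guarantees require the Markov model to be correct.

Under drift, cumulative means are the target in [9, 10], and [11, 12] give confidence sequences for running means. Closest in motivation, Zierahn et al. [8] allow an adversarial shift common to all arms, with constant gaps, and obtain bounds that match up to constant factors. We allow the gaps to change in size and sign. Tests between memoryless families against an adversary are studied in [13, 14]. In [14], an adaptive adversary is no stronger than an oblivious one. Proposition 1 shows that this fails in our problem.

Several of our tools are borrowed. Lemma 1 is a finite case of the duality between e-variables and information projections [15, 16]. The bets of Lemma 3 have the form used by Mineiro [12]. The regeneration argument of Lemma 2 is of a kind familiar in partially observed control [17]. The sticky selection in the algorithm follows [18, 19], and the entropy bound uses the side-information argument of [20].

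Section 2 gives the model, the lower bound and the comparison with independent seasons. Section 3 gives the policy. All proofs are in the appendices.

## 2 The complexity of the ABC-S problem with seasons

### 2.1 Mathematical framework

The arms are $0,\dots,K$, and arm $0$ is the control. Responses lie in a finite set $\mathcal X\subset[0,1]$ and labels in a finite set $\mathcal U$. A *subpopulation* is a pair $z=(u,\nu)$, where $u$ is a label and $\nu=(\nu_0,\dots,\nu_K)$ gives a distribution on $\mathcal X$ for each arm. Let $\mathcal Z$ be the compact set of all subpopulations. A *schedule* is any deterministic sequence $z_t=(u_t,\nu_t)$, $t\ge1$, in $\mathcal Z$.

**Modes of interaction.** In round $t$ the learner picks an arm $A_t$ and sees $X_t\sim\nu_{t,A_t}$. It sees $u_t$ before picking $A_t$ in the proportional mode, and afterwards in the agnostic mode. In the oblivious mode $|\mathcal U|=1$. The learner may randomize, using a private seed.

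**Answers.** A *contrast* is an affine function $\ell$ of $\nu$ that satisfies $|\ell|\le1$ and takes a negative value somewhere. There are finitely many answers $s$, each with a finite nonempty set $B_s$ of contrasts. Put $B=\bigcup_sB_s$. The answer $s$ is *correct at time $t$* if
$$\sum_{t'\le t}\ell(z_{t'})>0\qquad\text{for all }\ell\in B_s .$$
For ABC-S, the answers are the sets $s\subseteq\{1,\dots,K\}$. Writing $m_a$ for the mean of $\nu_a$, the contrasts in $B_s$ are $m_b-m_0$ for $b\in s$ and $m_0-m_b$ for $b\notin s$. This is the problem of [1], with each subpopulation weighted by its share of the traffic so far. Best arm and top-$m$ identification use other differences of means.

Fix $\gamma\in(0,1/2]$ such that each $\ell\in B$ has a point $\nu^\ell$ with $\ell(\nu^\ell)\le-\gamma$ and all probabilities at least $\gamma$. Set $C=(1+\ln(1/\gamma))/\gamma$.

**Policies.** After each round, a policy outputs an answer $\hat s_t$ and a risk $\hat\delta_t$. Extending [1], we call it *safely calibrated* if, for every schedule and every $\delta\in(0,1)$,
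$$\mathbb P\big(\exists t:\ \hat s_t\text{ is not correct at time }t\text{ and }\hat\delta_t\le\delta\big)\le\delta .\tag{1}$$
It stops at $\tau_\delta=\inf\{t:\hat\delta_t\le\delta\}$.

The lower bound applies to a larger class. A policy with a stopping time $\tau$ is *$\delta$-correct* if, under every schedule, it stops with an answer that is not correct at time $\tau$ with probability at most $\delta$. By averaging, both properties extend to random schedules drawn independently of the learner.

**Seasonal instances.** A seasonal instance consists of subpopulations $z^1,\dots,z^J$ and an irreducible Markov chain $(I_t)$ on $\{1,\dots,J\}$. Its schedule is $z_t=z^{I_t}$. Let $\Pi$ be the transition matrix, $\alpha$ the stationary law and $d$ the period. The first season has any law supported on one cyclic class $\mathcal I$; for example, it may be fixed. Put $\alpha^\circ=\alpha(\cdot\mid\mathcal I)$.

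The instance is *regular* if at least one of the following holds.

- **(H1)** Distinct seasons have distinct labels.
- **(H2)** The mode is oblivious and all response probabilities are positive.
- **(H3)** All entries of $\Pi$ are positive.

Conditions (H1) and (H2) cover the three passive Bernoulli models of [1], with any irreducible chain. Condition (H3) allows labels that reveal only part of the season.

If no arm ties with the control under $\alpha$, the correct ABC-S answer is eventually the set $\mathcal S_\alpha(\mu)$ of [1]. The guarantee (1) concerns the traffic that has arrived, because a season not yet seen could reverse the stationary ranking.

### 2.2 General form of the sample complexity

A block of $n$ rounds produces a *record* $o=(u_t,a_t,x_t)_{t\le n}$. For $z\in\mathcal Z^n$, put
$$q_z(o)=\prod_{t\le n}\mathbf 1\{u_t\text{ is the label of }z_t\}\,\nu_{t,a_t}(x_t),\qquad \ell(z)=\sum_{t\le n}\ell(z_t).$$
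For a law $\zeta$ on the seasons, let $p^\zeta_n$ be the expectation of $q_z$ over $z=(z^{I_1},\dots,z^{I_n})$ when $I_1\sim\zeta$. We write $i$ in place of $\zeta$ for the point mass at $i$.

Identify a deterministic sampling rule for the block, allowed by the mode, with the indicator of the records that are consistent with it. A *design* $\pi$ is a convex combination of these indicators. Every randomized sampling rule gives a design, and the record then has law $\pi q_z$ under $z$.

For $\ell\in B$ and $c\in[0,C]$, let $\mathcal Q_n(c\ell)$ be the convex hull of the functions $e^{-c\ell(z)}q_z$, $z\in\mathcal Z^n$. Define
$$G_n(\zeta,\pi,c\ell)=\min_{q\in\mathcal Q_n(c\ell)}\ \sum_o\pi(o)\,p_n^\zeta(o)\ln\frac{p_n^\zeta(o)}{q(o)} .$$
The number $c$ is a Lagrange multiplier for the constraint that the cumulative contrast be nonpositive. Let $\Gamma$ be the set of pairs $(s,\mathbf c)$ with $\mathbf c\in[0,C]^{B_s}$. Set
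$$\Phi_n(s,\mathbf c)=\frac1n\max_\pi\min_{\ell\in B_s}G_n(\alpha^\circ,\pi,c_\ell\ell),\qquad \Phi=\sup_{n\in\{d,2d,\dots\}}\Phi_n .$$
The *characteristic time* $T^\star\in(0,\infty]$ is defined by
$$\frac1{T^\star}=D=\max_\Gamma\Phi .\tag{2}$$
On a regular instance, the finite-dimensional value $\max_\Gamma\Phi_n$ is within $O(1/n)$ of $D$ (Lemma 2).

The quantity $G_n$ is a growth rate of evidence. Call a function $f\ge0$ of the record a *$c\ell$-bet* for $\pi$ if
$$\sum_o\pi(o)q_z(o)f(o)\le e^{c\ell(z)}\qquad\text{for all }z\in\mathcal Z^n .$$
The constant $e^{-Cn}$ is a bet, and so is an average of bets for the same design. By conditioning, a product of $c\ell$-bets over successive blocks is a $c\ell$-bet, even if each design and bet is chosen in view of the earlier records.

**Lemma 1.** *$G_n(\zeta,\pi,c\ell)$ is the maximum of $\sum\pi p_n^\zeta\ln f$ over the $c\ell$-bets $f$ for $\pi$. An optimal $f$ and an optimal $q$ satisfy $fq=p_n^\zeta$ wherever $\pi p_n^\zeta>0$. Moreover, $G_n$ is concave and upper semicontinuous in $\pi$, is $n$-Lipschitz in $c$, vanishes at $c=0$, and satisfies*
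$$-Cn\le G_n\le n\big(\ln(1/\gamma)-c\gamma\big)\le Cn .$$

**Theorem 1.** *Fix a regular seasonal instance. For each $\delta$, let $\tau_\delta$ be the stopping time of a $\delta$-correct policy, which may depend on $\delta$ and on the instance. Then, for every $T<T^\star$,*
$$\lim_{\delta\to0}\mathbb P\big(\tau_\delta\le T\ln(1/\delta)\big)=0 .$$
*In particular, $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\ln(1/\delta)\ge T^\star$.*

The proof is in Appendix A. The confusing schedule has to imitate the dependence of the data and make the answer wrong at the stopping time, without reacting to the learner. We construct polynomially many random schedules, one of which does this on each typical trajectory.

### 2.3 Influence of the mode of interaction and of temporal dependence

Consider ABC-S with Bernoulli responses of means $\mu_{a,i}\in(0,1)$. Put $\mu_a=\sum_i\alpha_i\mu_{a,i}$, and assume $\mu_b\neq\mu_0$ for all $b\ge1$. In the proportional and agnostic modes, the label is the season.

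Let $\ell_b(m)=\operatorname{sign}(\mu_b-\mu_0)(m_b-m_0)$. For weights $w_{a,i}\ge0$ with $\sum_aw_{a,i}=\alpha_i$, define
$$R_b(w)=\min\Big\{\sum_{a,i}w_{a,i}\,\mathrm{kl}(\mu_{a,i},\lambda_{a,i})\ :\ \sum_i\alpha_i\,\ell_b(\lambda_{\cdot,i})\le0\Big\},$$
where $\mathrm{kl}$ is the Bernoulli divergence. For independent seasons weighted by $\alpha$, the characteristic times of [1] are as follows.

- $1/T_{\rm prop}=\max_w\min_bR_b(w)$.
- $1/T_{\rm agn}$ is the same maximum, restricted to $w_{a,i}=\alpha_iw_a$.
- $1/T_{\rm obl}=\max_w\min_b\bar R_b(w)$, where $\bar R_b$ is $R_b$ for a single season with means $\mu_a$.

**Theorem 2.** *(a) In each of the three modes, $T_{\rm prop}\le T^\star\le T_{\rm mode}$. The second inequality is an equality when the seasons are independent.*

*In the oblivious mode, the following also hold.*

*(b) Let $w$ be an optimal allocation for $T_{\rm obl}$, and put*
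$$\varphi_b(i)=\sum_{a\in\{0,b\}}\frac{\mu_{a,i}-\mu_a}{w_a\,\mu_a(1-\mu_a)} .$$
*Suppose that, in the stationary chain, $\varphi_b(I_1)$ and $\mu_{a,I_{1+h}}$ have nonzero covariance for some arm $a$, some $b\ge1$ and some lag $h\ge1$. Then $T^\star<T_{\rm obl}$.*

*(c) $1/T^\star\ge1/T_{\rm agn}-\mathsf h(\Pi)$, where $\mathsf h(\Pi)$ is the entropy rate of the seasons.*

*(d) If the seasons follow a deterministic cycle, then $T^\star=T_{\rm prop}$. If the vectors $\mu_{\cdot,i}$ are distinct and $\Pi$ is replaced by $(1-\varepsilon)\mathrm{Id}+\varepsilon\Pi$, then $T^\star\to T_{\rm prop}$ as $\varepsilon\to0$.*

The proof is in Appendix B. By (a), neither temporal dependence nor protection against drift raises the constants of [1]. The condition in (b) holds, for example, if the present means of the control and of some other arm are both positively correlated with a later mean of the control. By (d) and Theorem 3 below, a learner facing a cycle loses nothing to first order by knowing neither the labels nor the period.

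### 2.4 Relationship with round-by-round methods

The usual protection against drift multiplies one factor per round, each of them valid given the past observations [8, 11, 12]. Such an argument also covers *reactive* schedules, in which $z_t$ is a function of those observations. This extra protection can be arbitrarily expensive.

**Proposition 1.** *For each $\Delta\in(0,1/4]$ there is a regular oblivious Bernoulli instance, with $K=1$, four seasons and gap $\Delta$ in every season, such that $T^\star\le16/\Delta$. On this instance, policies that are $\delta$-correct under all reactive schedules satisfy*
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\ln(1/\delta)}\ge\frac{0.9}{\Delta^2}.$$

The fast design in this example is the classical matched pair. The proposition shows that (2) needs blocks, and that a lower bound proved with a reactive adversary would not give Theorem 1.

## 3 Algorithm

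The policy estimates the law of a block directly, so it needs no model of the chain. Its only inputs are $K$, $\mathcal X$, $\mathcal U$, the mode and the answers with their contrasts.

Put $C'=C+1+\ln(K+1)$. A *plan* of length $n$ with parameter $y=(s,\mathbf c)\in\Gamma$ consists of a design $\pi$ and of $c_\ell\ell$-bets $f_\ell$, $\ell\in B_s$, with $|\ln f_\ell|\le C'n$. Its value at a function $\hat p$ on records is
$$\min_{\ell\in B_s}\frac1n\sum_o\pi(o)\,\hat p(o)\ln f_\ell(o).$$
The distance between two points of $\Gamma$ is $\|\mathbf c-\mathbf c'\|_\infty$ if they have the same answer, and $C$ otherwise.

**The sampling rule.** The first two rounds form a block with arbitrary arms, and $y_1\in\Gamma$ is arbitrary. Epoch $r\ge2$ consists of the rounds $r!+1,\dots,(r+1)!$. It is cut into blocks of length $n=n_r$, the largest factorial not exceeding $r-1$.

1. *Explore.* In the first $k_r=(r-1)!/n$ blocks, draw the arms uniformly and independently. Let $\hat p$ be $(K+1)^n$ times the empirical law of these records.
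2. *Plan.* Let $\hat\Phi_r(y)$ be the supremum of the values at $\hat p$ of the plans with parameter $y$. Put
$$S_r=\{y:\ \hat\Phi_r(y)\ge\sup\hat\Phi_r-n^{-1/2}\}.$$
Choose $y_r\in S_r$ with $\operatorname{dist}(y_{r-1},y_r)\le\operatorname{dist}(y_{r-1},S_r)+1/r$. Choose a plan with parameter $y_r$ and value at least $\hat\Phi_r(y_r)-1/n$.
3. *Bet.* In each remaining block of the epoch, run the design of this plan with fresh randomness and place its bets.

Bets multiply into a bet only when they share a multiplier, and $\Phi$ may have several maximizers. This is why step 2 keeps $y_r$ close to $y_{r-1}$.

**The recommendation.** For $\ell\in B$ and $c\in[0,C]$, let $E_t(\ell,c)$ be the product of two kinds of factors:

- $f_\ell(o)\,e^{-n|c-c_\ell|}$ for each block completed by time $t$ in which a $c_\ell\ell$-bet $f_\ell$ was placed, where $n$ and $o$ are the length and record of that block;
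- $e^{-C}$ for every other round up to $t$.

Put $\bar E_t(\ell)=C^{-1}\int_0^CE_t(\ell,c)\,dc$, and report
$$\hat s_t\in\arg\max_s\min_{\ell\in B_s}\bar E_t(\ell),\qquad \hat\delta_t=\min\Big\{1,\ \frac{|B|}{\min_{\ell\in B_{\hat s_t}}\bar E_t(\ell)}\Big\}.$$

**Theorem 3.** *In every mode, this policy is safely calibrated. On every regular seasonal instance,*
$$\lim_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\ln(1/\delta)}=T^\star .$$

The proof is in Appendix C.

## 4 Conclusion

An A/B/n test can be valid under arbitrary drift and exactly optimal, among tests with that validity, under unknown Markov seasonality. Dependence between seasons never slows it down to first order, and can replace the season labels entirely.

The results are asymptotic in $\delta$ and assume finitely many responses. The policy establishes attainability but is not practical: the size of its planning problem is exponential in the block length, and it converges slowly. Efficient approximations and bounds at moderate $\delta$ remain open.

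## References

[1] Y. Russac, C. Katsimerou, D. Bohle, O. Cappé, A. Garivier, W. M. Koolen. A/B/n testing with control in the presence of subpopulations. NeurIPS, 2021.

[2] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[3] M. Kato, K. Ariu. The role of contextual information in best arm identification. arXiv:2106.14077.

[4] A. Ram, A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280.

[5] R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

[6] P. N. Karthik, V. Y. F. Tan, A. Mukherjee, A. Tajer. Optimal best arm identification with fixed confidence in restless bandits. arXiv:2310.13393.

[7] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu, P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.

[8] L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488.

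[9] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: stochastic & adversarial best-arm identification. COLT, 2018.

[10] T. Fiez et al. Best of three worlds: adaptive experimentation for digital marketing in practice. The Web Conference, 2024.

[11] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

[12] P. Mineiro. A lower confidence sequence for the changing mean of non-negative right heavy-tailed observations with bounded mean. arXiv:2210.11133.

[13] E. Modak, N. Sangwan, M. Bakshi, B. K. Dey, V. M. Prabhakaran. Hypothesis testing for adversarial channels: Chernoff–Stein exponents. arXiv:2304.14166.

[14] F. Brandão, A. Harrow, J. Lee, Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*, 2020.

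[15] P. Grünwald, R. de Heide, W. M. Koolen. Safe testing. *J. R. Stat. Soc. B*, 2024.

[16] M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.

[17] L. Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.*, 1980.

[18] R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

[19] R. Poiani, M. Bernasconi, A. Celli. Pure exploration with infinite answers. Preprint, 2025.

[20] A. Barron, T. Cover. A bound on the financial value of information. *IEEE Trans. Inf. Theory*, 1988.

[21] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

## A General form of the characteristic time

We use Sion's theorem [21] in the following form. A real function on a product of two compact convex sets has a saddle point if it is concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second.

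### A.1 Proof of Lemma 1

Write $p=p_n^\zeta$. Draw the labels from their true law and use $\nu^\ell$ in every round. The resulting $q\in\mathcal Q_n(c\ell)$ satisfies $q\ge\gamma^ne^{c\gamma n}p$, which gives the upper bound. The minimum is attained at some $q^*$ by compactness and lower semicontinuity, and $q^*>0$ wherever $\pi p>0$.

Differentiating along the segment from $q^*$ to any $q\in\mathcal Q_n(c\ell)$ gives $\sum\pi p\,q/q^*\le1$. Hence $f=p/q^*$, extended by zero where $\pi p=0$, is a bet of value $G_n$. For any bet $f$, Jensen's inequality gives
$$\sum\pi p\ln\frac{fq^*}{p}\le\ln\sum\pi q^*f\le0,$$
with equality only if $fq^*=p$ wherever $\pi p>0$.

The constant bet $e^{-cn}$ gives $G_n\ge-cn$, and $q=p$ gives $G_n\le0$ at $c=0$. Changing $c$ to $c'$ changes each weight $e^{-c\ell(z)}$ by a factor of at most $e^{n|c-c'|}$. Finally, the minimum equals the infimum over the everywhere positive $q\in\mathcal Q_n(c\ell)$. So $G_n$ is an infimum of finite linear functions of $\pi$. ∎

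### A.2 Knowing the initial season has bounded value

**Lemma 2.** *For a regular instance there is a constant $C_1$ with the following property. For every multiple $n$ of $d$ and every $(s,\mathbf c)\in\Gamma$, there is a probability vector $\theta$ on $B_s$ such that*
$$\sum_\ell\theta_\ell\,G_n(i,\pi,c_\ell\ell)\le n\Phi_n(s,\mathbf c)+C_1\qquad\text{for all }i\in\mathcal I\text{ and all designs }\pi.\tag{3}$$
*Moreover, $\Phi_n\le\Phi\le\Phi_n+(C_1+\ln J)/n$.*

*Proof.* Fix $(s,\mathbf c)$ and any probability vector $\theta$. Put
$$V_n(\zeta)=\max_\pi\sum_\ell\theta_\ell\,G_n(\zeta,\pi,c_\ell\ell),\qquad W_n=\max_{i\in\mathcal I}V_n(i),$$
with $V_0=0$. By Lemma 1, $|V_n|\le Cn$.

*Step 1: splitting a block.* Suppose that, for a finite set $\mathcal R$,
$$p^\zeta_{m+n}(o',o)=\sum_{R\in\mathcal R}\psi(o',R)\,p_n^{\zeta_R}(o),\qquad\psi\ge0,\qquad\sum_R\psi(o',R)=p_m^\zeta(o').$$
For a design $\pi'$ of length $m$, put $\omega_R=\sum_{o'}\pi'(o')\psi(o',R)$. These weights sum to one. We claim that
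$$V_{m+n}(\zeta)\le V_m(\zeta)+\ln|\mathcal R|+\max_{\pi'}\sum_R\omega_RV_n(\zeta_R).\tag{4}$$

Any design factors as $\pi(o',o)=\pi'(o')\pi(o\mid o')$, where both factors are designs. Let
$$\pi^R=\omega_R^{-1}\sum_{o'}\pi'(o')\psi(o',R)\,\pi(\cdot\mid o'),$$
and let $\pi^R$ be arbitrary if $\omega_R=0$. For a given $\ell$, take $q'$ optimal for $(\zeta,\pi')$ and $q^R$ optimal for $(\zeta_R,\pi^R)$. The function $q'(o')\,|\mathcal R|^{-1}\sum_Rq^R(o)$ belongs to $\mathcal Q_{m+n}(c_\ell\ell)$. The log-sum inequality over $R$, together with $\psi\le p_m^\zeta$, gives
$$G_{m+n}(\zeta,\pi,c_\ell\ell)\le G_m(\zeta,\pi',c_\ell\ell)+\ln|\mathcal R|+\sum_R\omega_RG_n(\zeta_R,\pi^R,c_\ell\ell).$$
The designs on the right do not depend on $\ell$, so (4) follows.

Taking $R=I_{m+1}$ gives
$$V_{m+n}(\zeta)\le V_m(\zeta)+\ln J+Cn,\tag{5}$$
and, when $d$ divides $m$,
$$V_{m+n}(\alpha^\circ)\le V_m(\alpha^\circ)+\ln J+W_n.\tag{6}$$

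We next show that $W_n\le V_n(\alpha^\circ)+C_1$, with $C_1$ independent of $n$, $s$, $\mathbf c$ and $\theta$.

*Step 2: cases (H2) and (H3).* Let $\psi_i(o',i')$ be the joint likelihood of a record $o'$ of length $g$ and of the event $I_{g+1}=i'$, given $I_1=i$. There are a multiple $g$ of $d$ and $\kappa\in(0,1)$ such that
$$\psi_i(o',i')\ge\kappa\,\alpha^\circ(i')\,p_g^i(o')\qquad\text{for all }o'\text{ and }i,i'\in\mathcal I.$$
Under (H3), take $g=1$. Under (H2), take $g$ such that $\Pi^g$ is positive on $\mathcal I\times\mathcal I$; then $\psi_i$ is bounded away from zero.

Apply (4) with $\mathcal R=\mathcal I\cup\{*\}$, $\zeta_*=\alpha^\circ$, $\zeta_{i'}=i'$ and
$$\psi(o',*)=\kappa p_g^i(o'),\qquad\psi(o',i')=\psi_i(o',i')-\kappa\alpha^\circ(i')p_g^i(o').$$
Since $\omega_*=\kappa$ for every design,
$$W_{g+n}\le Cg+\ln(J+1)+\kappa V_n(\alpha^\circ)+(1-\kappa)W_n .$$
Appending a constant bet gives $W_{g+n}\ge W_n-Cg$. Therefore
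$$W_n-V_n(\alpha^\circ)\le\big(2Cg+\ln(J+1)\big)/\kappa .$$

*Step 3: case (H1).* Fix $i\in\mathcal I$, and let $\sigma\ge1$ be the first round that shows the label of $i$. Use the factor $e^{-C}$ in each round up to $\sigma$. In the remaining rounds, use the optimal design and bets for the initial law $\Pi(i,\cdot)$. Under a schedule $\sigma$ is deterministic, so this defines bets. The strong Markov property gives
$$V_n(\alpha^\circ)\ge\mathbb E\,V_{(n-\sigma)^+}(\Pi(i,\cdot))-C\,\mathbb E\sigma .$$
On the other hand, (4) with $m=1$ and $|\mathcal R|=1$, followed by (5), gives
$$V_n(i)\le C+V_{n-1}(\Pi(i,\cdot))\le C\sigma+\ln J+V_{(n-\sigma)^+}(\Pi(i,\cdot)).$$
Hence $V_n(i)\le V_n(\alpha^\circ)+2C\,\mathbb E\sigma+\ln J$, and $\mathbb E\sigma$ is finite.

*Step 4: conclusion.* By Sion's theorem, some $\theta$ satisfies $V_n(\alpha^\circ)=n\Phi_n(s,\mathbf c)$. This proves (3).

Let $N$ be another multiple of $d$. Repeating a design independently and multiplying its bets gives $\Phi_N\le\Phi_{Nn}$, because $\alpha^\circ\Pi^N=\alpha^\circ$. With the $\theta$ just chosen, (6) gives
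$$\Phi_{Nn}(s,\mathbf c)\le\frac{V_{Nn}(\alpha^\circ)}{Nn}\le\frac{W_n+\ln J}{n}\le\Phi_n(s,\mathbf c)+\frac{C_1+\ln J}{n}.$$
Take the supremum over $N$. ∎

### A.3 Proof of Theorem 1

Let $0<T<T^\star$ and $N=\lfloor T\ln(1/\delta)\rfloor$. Fix a multiple $n$ of $d$ so large that
$$T(D+\eta)<1,\qquad\text{where }\eta=\big(C_1+\ln(2J)\big)/n .$$
Implied constants may depend on $n$ and on the instance. Write $p^i=p_n^i$. Let the policy continue sampling arbitrarily after it stops.

*Step 1: typical counts.* Cut time into blocks of length $n$. Let $\xi_j\in\mathcal I$ be the first season of block $j$, and $O_j$ its record. Let $\mathcal M$ be the set of laws
$$M(i,o)=\omega_i\,\pi^i(o)\,p^i(o),$$
where $\omega$ is a law on $\mathcal I$ and the $\pi^i$ are designs. This set is convex and compact, and its dimension does not depend on $N$.

Given the seed and $(\xi_1,O_1,\dots,O_{j-1},\xi_j)$, the law of $(\xi_j,O_j)$ belongs to $\mathcal M$. Let $\mathbf N_k$ be the vector of counts of the first $k$ pairs $(\xi_j,O_j)$. Fix an $N^{-1/3}$-net $\mathcal M_N$ of $\mathcal M$ in the $\ell^1$ norm, of size polynomial in $N$.

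By Azuma's inequality and a union bound, the following holds with probability tending to one, uniformly over policies. For every $k\le N/n$, some $M\in\mathcal M_N$ satisfies
$$\|\mathbf N_k-kM\|_1\le2N^{2/3}.\tag{7}$$

*Step 2: a confusing block.* Fix an answer $s$ and $M\in\mathcal M_N$. Put
$$H_\ell(c)=\sum_i\omega_i\,G_n(i,\pi^i,c\ell).$$
Apply (3) to the vector $\mathbf c$ whose coordinate $c_\ell$ maximizes $H_\ell$. We obtain $\ell\in B_s$ such that $H_\ell\le nD+C_1$ on $[0,C]$. Fix this $\ell$.

Let $\rho_0^i$ be the law of $(z^{I_1},\dots,z^{I_n})$ given $I_1=i$. Consider the families $\rho=(\rho^i)_{i\in\mathcal I}$ of probability measures on $\mathcal Z^n$ with $\rho^i\ge\rho_0^i/2$. They form a convex, weakly compact set. Define
$$q^i_{c,\rho}=\int e^{-c\ell(z)}q_z\,\rho^i(dz),\qquad F(c,\rho)=\sum_{i,o}M(i,o)\ln\frac{p^i(o)}{q^i_{c,\rho}(o)} .$$
We have $e^{-Cn}p^i/2\le q^i_{c,\rho}\le e^{Cn}$, so the logarithms are uniformly bounded where $p^i(o)>0$. The function $F$ is continuous, concave in $c$ and convex in $\rho$. Averaging an unrestricted minimizer with $\rho_0$ shows that
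$$H_\ell(c)\le\min_\rho F(c,\rho)\le H_\ell(c)+\ln2 .$$

Let $(c,\rho)$ be a saddle point, and write $q^i=q^i_{c,\rho}$. Since $H_\ell(0)=0$,
$$0\le F(c,\rho)\le nD+C_1+\ln2.\tag{8}$$
Lemma 1 gives $H_\ell(C)\le-n$, so $c<C$.

Where $p^i(o)>0$, define the probability measure
$$\tilde\rho(dz\mid i,o)=\frac{e^{-c\ell(z)}q_z(o)\,\rho^i(dz)}{q^i(o)} .$$
The derivative of $F(\cdot,\rho)$ at $c$ is
$$\bar L=\sum_{i,o}M(i,o)\int\ell(z)\,\tilde\rho(dz\mid i,o).$$
As $c<C$ maximizes $F(\cdot,\rho)$ on $[0,C]$,
$$\bar L\le0\qquad\text{and}\qquad c\bar L=0.\tag{9}$$

*Step 3: change of measure.* Fix also $t\le N$, and let $k=\lfloor(t-N^{3/4})^+/n\rfloor$. Define a random schedule as follows.

- Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $\mathcal I$.
- For $j\le k$, draw the schedule $Z_j$ of block $j$ from $\rho^{\xi_j}$.
- In all later rounds, use $\nu^\ell$ with independent uniform labels.

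Let $\mathbb Q$ be the law of the experiment under this schedule. Let $\mathcal E$ be the event that the policy stops at time $t$, answers $s$, and (7) holds for this $M$.

Condition on the seed. Fix a value in $\mathcal E$ of $\xi_1,\dots,\xi_k$ and of the first $t$ observations, with positive probability under $\mathbb P$. This probability is at most $\prod_{j\le k}p^{\xi_j}(O_j)$.

Suppose the $Z_j$ are drawn independently from $\tilde\rho(\cdot\mid\xi_j,O_j)$. By (7), $\sum_j\ell(Z_j)$ has mean $k\bar L+O(N^{2/3})$, and its variance is $O(N)$. So, with probability at least $1/2$,
$$\sum_{j\le k}\ell(Z_j)=k\bar L+O(N^{2/3}).$$
On this event, (9) has two consequences. First, $\exp\big(c\sum_j\ell(Z_j)\big)\ge e^{-O(N^{2/3})}$. Second, the cumulative contrast at time $t$ is negative for large $N$. Indeed, it is at most $-\gamma t$ if $k=0$, and at most $O(N^{2/3})-\gamma N^{3/4}$ otherwise.

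Now use the identity $q_z(o)\rho^i(dz)=q^i(o)\,e^{c\ell(z)}\tilde\rho(dz\mid i,o)$. The $\mathbb Q$-probability of obtaining the fixed value, with $s$ incorrect at time $t$, is at least
$$\tfrac12\,e^{-O(N^{2/3})}\,J^{-k}\,(\gamma/|\mathcal U|)^{t-kn}\prod_{j\le k}q^{\xi_j}(O_j).$$
Here $t-kn\le N^{3/4}+n$. By (7),
$$\sum_{j\le k}\ln\frac{p^{\xi_j}(O_j)}{q^{\xi_j}(O_j)}=kF(c,\rho)+O(N^{2/3}).$$
Sum over the values in $\mathcal E$ and integrate over the seed. Then (8) and $\delta$-correctness under $\mathbb Q$ give
$$\mathbb P(\mathcal E)\le\delta\exp\big(N(D+\eta)+O(N^{3/4})\big).$$
Since $T(D+\eta)<1$, this is exponentially small in $N$. There are only polynomially many triples $(t,s,M)$, so Step 1 gives $\mathbb P(\tau_\delta\le N)\to0$. ∎

## B Results for specific modes of interaction

The functions $R_b$ are concave and nonnegative. Hence the maxima defining $T_{\rm prop}$, $T_{\rm agn}$ and $T_{\rm obl}$ are suprema over allocations with positive entries. Write $w(a\mid i)=w_{a,i}/\alpha_i$.

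**Lemma 3.** *Let $w$ have positive entries, and let $b\ge1$. There are $c\in[0,C]$ and positive functions $f_i(a,x)$ such that each $f_i$ is a one-round $c\ell_b$-bet for the design $w(\cdot\mid i)$, and*
$$\sum_{a,i}w_{a,i}\,\mathbb E_{X\sim\mathrm{Ber}(\mu_{a,i})}\ln f_i(a,X)=R_b(w).$$

*Proof.* Let $\lambda$ attain $R_b(w)$; its entries lie in $(0,1)$. Let $c\ge0$ be the Lagrange multiplier, so that $c\sum_i\alpha_i\ell_b(\lambda_{\cdot,i})=0$. Evaluating the Lagrangian at $\nu^{\ell_b}$ gives $0\le R_b(w)\le\ln(1/\gamma)-c\gamma$, so $c\le C$. Stationarity reads
$$w(a\mid i)\,\frac{\mu_{a,i}-\lambda_{a,i}}{\lambda_{a,i}(1-\lambda_{a,i})}=c\,\partial_a\ell_b .$$
Set
$$f_i(a,x)=e^{c\ell_b(\lambda_{\cdot,i})}\Big[1+\frac{(\mu_{a,i}-\lambda_{a,i})(x-\lambda_{a,i})}{\lambda_{a,i}(1-\lambda_{a,i})}\Big].$$
The bracket is the likelihood ratio of $\mathrm{Ber}(\mu_{a,i})$ to $\mathrm{Ber}(\lambda_{a,i})$, which gives the stated expected logarithm. Under a subpopulation with means $m$, the expectation of $f_i$ is
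$$e^{c\ell_b(\lambda_{\cdot,i})}\big[1+c\ell_b(m)-c\ell_b(\lambda_{\cdot,i})\big]\le e^{c\ell_b(m)}.\qquad∎$$

### B.1 Proof of Theorem 2

**(a)** In a block that starts from $\alpha^\circ$ and whose length $n$ is a multiple of $d$, the expected frequencies of the seasons are $\alpha$.

In the proportional and agnostic modes, take an admissible positive $w$. Draw $A_t$ from $w(\cdot\mid I_t)$ and multiply the bets $f_{I_t}$. The expected logarithm is $nR_b(w)$. In the oblivious mode, use the bet of the single-season instance, which gives $n\bar R_b(w)$. Thus $T^\star\le T_{\rm mode}$.

Conversely, take any design, and let $w_{a,i}$ be the expected fraction of rounds with $(A_t,I_t)=(a,i)$. Form $q\in\mathcal Q_n(c\ell)$ by keeping the true law of the seasons and replacing $\mu$ by $\lambda$. The log-sum inequality over the paths of the chain gives
$$\frac1nG_n(\alpha^\circ,\pi,c\ell)\le\sum_{a,i}w_{a,i}\,\mathrm{kl}(\mu_{a,i},\lambda_{a,i})+c\sum_i\alpha_i\,\ell(\lambda_{\cdot,i}).$$
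If $s\neq\{b:\mu_b>\mu_0\}$, then $\lambda=\mu$ makes the right side nonpositive for some $\ell\in B_s$. For the remaining answer, the right side can be made at most $R_b(w)$ for each $\ell_b$. Hence $T^\star\ge T_{\rm prop}$.

Suppose now that the seasons are independent. In the agnostic mode $A_t$ is independent of $I_t$, so $w_{a,i}=\alpha_iw_a$ and $T^\star\ge T_{\rm agn}$. In the oblivious mode $p_n^\alpha$ is the likelihood of the single-season instance, so the same bound gives $T^\star\ge T_{\rm obl}$.

**(b)** The optimal $w$ has positive entries, since otherwise some $\bar R_b(w)$ would vanish. Let $n\ge d+h$ be a multiple of $d$, and let $\pi_w$ draw the arms independently from $w$.

For the single-season instance, the minimizer in Lemma 3 is
$$\lambda_0=\lambda_b=\frac{w_0\mu_0+w_b\mu_b}{w_0+w_b},$$
with all other means unchanged. Its bet $f_1$ satisfies
$$\frac1{f_1(a',x)}=1+\frac{(\lambda_{a'}-\mu_{a'})(x-\mu_{a'})}{\mu_{a'}(1-\mu_{a'})}.$$
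The product $f=\prod_tf_1(a_t,x_t)$ is a $c\ell_b$-bet of value $n\bar R_b(w)$. We show that it is not optimal.

If it were, Lemma 1 would give $p_n^{\alpha^\circ}/f\in\mathcal Q_n(c\ell_b)$. For every member of that set, the sum over $x_t$ does not depend on $a_t$. Compare $a_t=0$ with $a_t=b$, using
$$w_0(\lambda_0-\mu_0)=-w_b(\lambda_b-\mu_b)\neq0 .$$
We obtain, for all choices of the other arms and responses,
$$\mathbb E\Big[\varphi_b(I_t)\prod_{t'\neq t}\mathrm{Ber}(\mu_{a_{t'},I_{t'}})(x_{t'})\Big]=0 .$$
Take $t\le d$, set $a_{t+h}=a$ and $x_{t+h}=1$, and sum over the other responses. This gives $\mathbb E[\varphi_b(I_t)\mu_{a,I_{t+h}}]=0$. Averaging over $t=1,\dots,d$ gives the same identity for the stationary chain. As $\varphi_b$ has mean zero under $\alpha$, this contradicts the hypothesis. Therefore
$$G_n(\alpha^\circ,\pi_w,c\ell_b)>n\bar R_b(w)\ge n/T_{\rm obl}.$$

Now let $w'=(1+\varepsilon)w-\varepsilon e_b$, where $e_b$ is the unit vector of arm $b$. The design $\pi_{w'}$ is a mixture of $\pi_w$ and another design, and the weight of $\pi_w$ tends to one as $\varepsilon\to0$. Since $G_n$ is concave and bounded, $G_n(\alpha^\circ,\pi_{w'},c\ell_b)>n/T_{\rm obl}$ for small $\varepsilon>0$. For every other $b'\ge1$, the product bet for $\pi_{w'}$ has value
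$$n\bar R_{b'}(w')=(1+\varepsilon)\,n\bar R_{b'}(w)>n/T_{\rm obl}.$$
Hence $D>1/T_{\rm obl}$.

**(c)** Take positive weights $w_{a,i}=\alpha_iw_a$, and draw the arms independently from $(w_a)$. For every fixed path $i_1,\dots,i_n$, the product $\prod_tf_{i_t}(a_t,x_t)$ is a $c\ell_b$-bet. So is the average
$$f(o)=\sum_{i_1,\dots,i_n}\mathbb P_{\alpha^\circ}(I_1=i_1,\dots,I_n=i_n)\prod_tf_{i_t}(a_t,x_t),$$
which uses no labels. Keep only the term of the true path. For $n$ a multiple of $d$, the entropy of that path is at most $\ln J+n\,\mathsf h(\Pi)$, so
$$\mathbb E\ln f\ge nR_b(w)-\ln J-n\,\mathsf h(\Pi).$$
Divide by $n$, let $n\to\infty$, and optimize over $w$.

**(d)** For a cycle, $\alpha^\circ$ is a point mass and $I_t$ is a function of $t$. The proportional design and bets of (a) are therefore available in the oblivious mode.

The slowed chain has stationary law $\alpha$ and period one. Take a positive proportional allocation $w$. Spend the first $m=(K+1)k$ rounds of the block drawing each arm $k$ times, with the constant bet. Let $\hat\imath$ be the season whose mean vector is closest to the empirical means. In the remaining rounds, draw from $w(\cdot\mid\hat\imath)$ and bet $f_{\hat\imath}$.

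For fixed $n$ and $k$, the expected logarithm of this bet is continuous in $\varepsilon$. At $\varepsilon=0$ the season is constant, and $\hat\imath$ identifies it with probability tending to one as $k\to\infty$. The expected logarithm is then at least
$$(n-m)\big(R_b(w)-\eta_k\big)-Cm,$$
where $\eta_k\to0$ does not depend on $n$. Let $\varepsilon\to0$, then $n\to\infty$, then $k\to\infty$, and optimize over $w$. The reverse bound is in (a). ∎

### B.2 Proof of Proposition 1

Group the rounds into consecutive pairs. Independently for each pair, both rounds have means $(m_0,m_1)=(\Delta,2\Delta)$, or both have $(1-2\Delta,1-\Delta)$, each with probability $1/2$. This is a chain with four seasons and period two, and it satisfies (H2).

In a pair, draw both arms in uniformly random order. Let $S$ be the response of arm $1$ minus that of arm $0$, and let $\ell=m_1-m_0$. Under any $z\in\mathcal Z^2$,
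$$\mathbb E[1+S/3]=1+\ell(z)/6\le e^{\ell(z)/6},$$
so $1+S/3$ is a bet. On the instance, $\mathbb P(S=1)=2\Delta(1-\Delta)$ and $\mathbb P(S=-1)=\Delta(1-2\Delta)$. Hence
$$\mathbb E\ln(1+S/3)\ge\Delta(1-\Delta)\ln(32/27)\ge\Delta/8,$$
which gives $T^\star\le16/\Delta$.

For the lower bound, consider the conditional means of the two arms given the past observations. Their difference is always $\Delta$, and in odd rounds they are $(1-\Delta)/2$ and $(1+\Delta)/2$. Define a reactive schedule that swaps these two means in odd rounds and copies the conditional means in even rounds. Its cumulative contrast is always $-\Delta$ or $0$. So the answer $\{1\}$ is never correct under it, whereas it is always the only correct answer on the instance.

Only odd rounds contribute to the divergence between the two experiments. If $\mathbb E\tau_\delta<\infty$ and $\delta<1/2$, the chain rule and the data-processing inequality give
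$$\mathrm{kl}(1-\delta,\delta)\le\frac{\mathbb E\tau_\delta+1}{2}\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le1.03\,\Delta^2\,(\mathbb E\tau_\delta+1).$$
Divide by $\ln(1/\delta)$ and let $\delta\to0$. ∎

## C Asymptotic optimality: proof of Theorem 3

**Safe calibration.** Fix a schedule and $\ell\in B$. Put
$$Y_t(c)=E_t(\ell,c)\exp\Big(-c\sum_{t'\le t}\ell(z_{t'})\Big).$$
Over a block $z\in\mathcal Z^n$ with a bet on $\ell$, this process is multiplied by a factor whose conditional expectation is at most
$$e^{(c_\ell-c)\ell(z)-n|c-c_\ell|}\le1 .$$
Every other round contributes $e^{-C-c\ell(z_t)}\le1$. Thus $Y_t(c)$ is a nonnegative supermartingale along the block ends, starting from one. Inside a block, it is at most its value at the previous block end. The same holds for its average $\bar Y_t$ over $c$.

If $\sum_{t'\le t}\ell(z_{t'})\le0$, then $\bar E_t(\ell)\le\bar Y_t$. By Ville's inequality, $\bar Y_t$ ever reaches $|B|/\delta$ with probability at most $\delta/|B|$. A union bound over $B$ proves (1).

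Now fix a regular instance. Take $r$ so large that $d$ divides $n=n_r$. Then every block of epoch $r$ starts in $\mathcal I$. Write $p=p_n^{\alpha^\circ}$.

**Plans lose little.** Fix $y\in\Gamma$, and let $\pi^*$ attain $\Phi_n(y)$. Mix $\pi^*$ with the uniform design, giving the latter weight $1/n$, and call the result $\pi$. By Lemma 1, this lowers each $G_n$ by at most $2C$.

Take optimal bets for $\pi$ and average them with the constant $e^{-Cn}$. This costs at most $\ln2$ and ensures $f_\ell\ge e^{-Cn}/2$. Every record $o$ has $q_z(o)=1$ for some $z$, so
$$f_\ell(o)\le e^{Cn}/\pi(o)\le n(K+1)^ne^{Cn}.$$
We have therefore built a plan. No plan has value above $\Phi_n(y)$ at $p$. With Lemma 2, the supremum of the values at $p$ of the plans with parameter $y$ is
$$\Phi(y)+O(1/n),\qquad\text{uniformly in }y.\tag{10}$$

**Concentration.** Consider the exploration phase or the betting phase of epoch $r$, and let $\pi$ be its design. For its first $k$ blocks, let $\hat M$ be the empirical law of the records, and $\hat\zeta$ that of their first seasons $\xi_j$. Let $\mathcal G_r$ be the event that, in both phases and for every $k\ge k_r$ within the phase,
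$$\|\hat M-\pi p_n^{\hat\zeta}\|_1\le\frac{(K+1)^{-n}}{n},\qquad\|\hat\zeta-\alpha^\circ\|_1\le\frac1n .$$

The first difference is an average of $k$ bounded martingale differences. So is $\hat\zeta-k^{-1}\sum_j\Pi^n(\xi_j,\cdot)$, up to an error of norm at most $2/k$. Also, $\Pi^n(\xi_j,\cdot)-\alpha^\circ$ is exponentially small in $n$.

We have $k_r\ge(r-2)!$, while $(K+1)^n$ and the number of records are $e^{O(r)}$. Azuma's inequality and a union bound give, for large $r$,
$$\mathbb P(\mathcal G_r^c)\le\exp\big(-(r-2)!\,e^{-O(r)}\big).$$
In particular,
$$\sum_r(r+2)!\;\mathbb P(\mathcal G_r^c)<\infty.\tag{11}$$

On $\mathcal G_r$, every design $\pi'$ satisfies $\|\pi'\hat p-\pi'p\|_1\le2/n$. In the betting phase, $\|\hat M-\pi p\|_1\le2/n$ for $k\ge k_r$. Since $|\ln f_\ell|\le C'n$, these bounds and (10) give two facts.

- We have $\sup_\Gamma|\hat\Phi_r-\Phi|=O(1/n_r)$.
- After any $k\ge k_r$ betting blocks, the logarithms of each bet of the chosen plan sum to at least $kn_r(D-o(1))$.

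Here and below, $o(1)$ denotes a deterministic quantity that tends to zero as $r\to\infty$.

**The multipliers stabilize.** The function $\Phi$ is continuous on the compact set $\Gamma$, by Lemma 1. Let $\Gamma^*$ be the set of its maximizers.

On $\mathcal G_{r-1}$ we have $\Phi(y_{r-1})\ge D-o(1)$, so $\operatorname{dist}(y_{r-1},\Gamma^*)=o(1)$. On $\mathcal G_r$ we have $\Gamma^*\subseteq S_r$ for large $r$, because the estimation error is $O(1/n_r)$ and the tolerance is $n_r^{-1/2}$. Hence, on $\mathcal G_{r-1}\cap\mathcal G_r$,
$$\operatorname{dist}(y_{r-1},y_r)=o(1).$$
In particular, the two parameters have the same answer for large $r$.

**Growth of the evidence.** Let $t$ lie in epoch $r$, and suppose that $\mathcal G_{r-1}\cap\mathcal G_r$ holds. Write $y_r=(s,\mathbf c)$ and take $\ell\in B_s$. In $\ln E_t(\ell,c_\ell)$, set aside the following rounds:

- the rounds before epoch $r-1$;
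- the exploration phases of epochs $r-1$ and $r$;
- the incomplete block at time $t$;
- the betting blocks of epoch $r$, if fewer than $k_r$ of them are complete.

These are at most $5(r-1)!\le5t/r$ rounds, and they contribute at least $-(C+C')$ per round. The other rounds contribute at least $D-o(1)$ per round on average, including the penalty for the change of multiplier. Thus
$$\ln E_t(\ell,c_\ell)\ge t(D-o(1)).$$

The function $c\mapsto\ln E_t(\ell,c)$ is $t$-Lipschitz. Integrating over an interval of length $1/t$ next to $c_\ell$ gives $\bar E_t(\ell)\ge E_t(\ell,c_\ell)/(eCt)$. Therefore
$$\max_s\min_{\ell\in B_s}\ln\bar E_t(\ell)\ge t(D-o(1))\qquad\text{on }\mathcal G_{r-1}\cap\mathcal G_r .$$

**The stopping time.** Suppose $D>0$, and fix $\varepsilon\in(0,D)$. There is a time $t_0$, independent of $\delta$, with the following property. If $t$ lies in epoch $r$ and
$$t\ge\max\Big\{t_0,\ \frac{\ln(|B|/\delta)}{D-\varepsilon}\Big\},$$
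then $\tau_\delta>t$ forces $\mathcal G_{r-1}$ or $\mathcal G_r$ to fail. Summing $\mathbb P(\tau_\delta>t)$ over $t$ and using (11),
$$\mathbb E[\tau_\delta]\le\frac{\ln(|B|/\delta)}{D-\varepsilon}+O(1),$$
where the last term does not depend on $\delta$. Hence $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\ln(1/\delta)\le T^\star$.

By (1), the policy stopped at $\tau_\delta$ is $\delta$-correct. Theorem 1 gives the matching lower bound, and also covers the case $D=0$. ∎
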